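# How Smooth Can a Ball Parameterization of a Convex Set Be? A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeomorphic methods such as Hom-PGD rewrite a problem over a convex set $\mathcal K\subset\mathbb R^n$ as a problem over the unit ball. Their step-sizes and rates depend on the Lipschitz constant $L_\psi$ of the Jacobian of the homeomorphism. If $\mathcal K$ has a corner, smoothing the gauge mapping to accuracy $\delta$ makes $L_\psi$ of order at least $1/\delta$. We ask what the best homeomorphism achieves. For sets with a bounded ratio of outer to inner radius, we prove that the worst-case answer is
$$\Theta\Big(\min\big\{1/\delta,\ (n^2/\delta)^{1/3}\big\}\Big),$$
with constants independent of $n$ and $\delta$. The smoothed gauge mapping is therefore optimal exactly when $n\gtrsim1/\delta$, and in every fixed dimension its constant can be reduced to its cube root. The optimal mapping is built from the mean of a log-concave distribution, which slows down across all ridges of $\mathcal K$ at once. The matching lower bound holds for every injective mapping and uses a random polytope. Up to a logarithmic factor, the exponent $1/3$ remains achievable when the image must be convex.

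## 1 Introduction

Liu, Liang and Chen [LLC25] minimize a smooth function $f$ over a compact convex set $\mathcal K$ by applying projected gradient descent to $h=f\circ\psi$, where $\psi$ maps the unit ball homeomorphically onto $\mathcal K$. Their three convergence theorems use a step-size of at most $2/L_h$ and give iteration bounds proportional to
$$L_h=\kappa_2^2L_f+L_\psi L_{f,0}.\tag{1}$$
Here $L_{f,0},L_f,\kappa_2,L_\psi$ are the Lipschitz constants of $f,\nabla f,\psi$ and the Jacobian $\mathrm J_\psi$.

For their gauge mapping, $L_\psi$ is infinite whenever $\mathcal K$ has a corner. They smooth the constraints at a small cost in objective value [LLC25, Appendix B.3.2], without tracking the resulting $L_\psi$, and they leave the search for better homeomorphisms to future work.

The usual price of smoothing to accuracy $\delta$ is a constant of order $1/\delta$ [Nes05, BT12]. For the curvature of a rounded corner, this price is unavoidable [SG25]. But $L_\psi$ measures acceleration rather than curvature, and a parameterization can take a sharp turn gently by slowing down. A general convex set may have densely many corners, so it cannot stop at all of them. This suggests the question:

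*How small can $L_\psi$ be for a homeomorphism that fills an arbitrary convex set up to accuracy $\delta$?*

Table 1: Worst-case $L_\psi$ for sets with a bounded ratio of radii.

| Mapping | Image | $L_\psi$ | Source |
|---|---|---|---|
| Smoothed gauge mapping | convex | $\Theta(1/\delta)$ | standard smoothing; Prop. 2.2 |
| Soft-proximal mapping | topological ball | $\mathcal O((n^2/\delta)^{1/3})$ for $n<1/\delta$ | Theorem 1 |
| Any injective mapping | topological ball | $\Omega(\min\{1/\delta,(n^2/\delta)^{1/3}\})$ | Theorem 2 |
| Soft-proximal mapping | convex | $\mathcal O(n(\log(1/\delta)/\delta)^{1/3})$ for small $\delta$ | Theorem 3 |

We answer the question up to constant factors.

▷ In Sec. 3, we build a homeomorphism from a soft version of the proximal mapping. It shrinks every jump in the gradient of the squared gauge function, whatever the facial structure of $\mathcal K$.

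▷ In Sec. 4.1 and 4.2, we prove upper and lower bounds that match jointly in the dimension and the accuracy.

▷ In Sec. 4.3 and 4.4, we treat convex images and determine the largest step-size that (1) can permit.

We know of no earlier bound below $1/\delta$ that holds for all convex sets, and of no earlier lower bound that allows the Jacobian to degenerate. Appendix A discusses related work.

## 2 Problem Statement

Let $n\ge2$, let $\mathcal B$ be the closed Euclidean unit ball, and let $\mathcal S=\partial\mathcal B$. After translation and scaling, the compact convex set $\mathcal K$ satisfies
$$\mathcal B\subseteq\mathcal K\subseteq D\mathcal B .$$
Its gauge function is $\gamma(x)=\inf\{t>0:x\in t\mathcal K\}$, and we put $\varphi=\gamma^2/2$. Throughout, $0<\delta\le1/2$, and matrix norms are operator norms. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line.

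**Definition 2.1** ($\delta$-parameterization). A *$\delta$-parameterization* of $\mathcal K$ is an injective $C^1$ mapping $\psi:\mathcal B\to\mathbb R^n$ with
$$(1-\delta)\mathcal K\subseteq\psi(\mathcal B)\subseteq\mathcal K.$$
It is *radial* if $\psi(z)$ is always a positive multiple of $z$. We write $\kappa_1,\kappa_2$ for the best constants in $\kappa_1\|z-z'\|\le\|\psi(z)-\psi(z')\|\le\kappa_2\|z-z'\|$.

With such a mapping every iterate is feasible, and the optimal value increases by at most $\delta DL_{f,0}$. The following baseline is proved in Appendix B.

**Proposition 2.2** (The $1/\delta$ barrier).

*(i) $\mathcal K$ has a radial $C^\infty$ $\delta$-parameterization with convex image, $c\le\kappa_1\le\kappa_2\le C$ and $L_\psi\le C/\delta$.*

*(ii) Suppose some boundary point of $\mathcal K$ has two distinct supporting hyperplanes. Then there is a constant $C_{\mathcal K}$ such that every $\delta$-parameterization satisfies*
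$$\|\mathrm J_\psi(z)v\|^2\le C_{\mathcal K}\,\delta\,(1+L_\psi)$$
*for some $z\in\mathcal S$ and some unit vector $v\perp z$.*

**Open Issues:** A radial mapping has $\|\mathrm J_\psi(z)v\|\ge1-\delta$ for all such $z,v$. So on a set with a corner, radial mappings have $L_\psi=\Omega(1/\delta)$, as do all mappings with $\kappa_1$ bounded below. Any improvement must be non-radial and must nearly degenerate in suitable directions.

## 3 Soft-Proximal Approach

### 3.1 Overview

A regular polygon with about $1/\beta$ sides suggests the exponent. Rounding a vertex within depth $\delta$ turns the tangent by $\beta$ over a length $\delta/\beta$. At unit speed this costs acceleration $\beta^2/\delta$. Stopping at every vertex instead costs $1/\beta$. The cheaper option is most expensive at $\beta=\delta^{1/3}$, where it costs $\delta^{-1/3}$.

In higher dimension, ridges of different sharpness cross and accumulate. We need one smooth mapping that slows down across every sharp ridge, after which the mild ridges can be rounded cheaply.

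### 3.2 Construction of the Homeomorphism

**Definition 3.1** (Soft-proximal mapping). For a width $w>0$ and $z\in\mathbb R^n$, let $X_z$ have density proportional to $e^{-V_z}$, where
$$V_z(x)=\frac{\varphi(x)+\frac12\|x-z\|^2}{w^2}.$$
Set $\Phi(z)=\mathbb E X_z$, $\ G(z)=\mathrm J_\Phi(z)$ and $q(z)=z-\Phi(z)$.

Such means are a known smooth substitute for the proximal mapping [DL21, OHF23]. We use $\Phi$ as a change of variables on the ball $\mathcal Z=3D\mathcal B$.

**Proposition 3.2** (Basic properties). *Let $nw\le1/20$. Then $\Phi$ is $C^\infty$, $G$ is symmetric, and the following hold.*

1. *$0\prec G\preceq I$, and $G$ is $(2/w)$-Lipschitz.*
2. *$\|z\|/2-\sqrt n\,w\le\|\Phi(z)\|\le\|z\|+\sqrt n\,w$.*
3. *$\|G(z)z-\Phi(z)\|\le3nw$.*
4. *$G\succeq cw^2I$ on $\mathcal Z$. Moreover, $\Phi$ is injective and $\mathcal K\subseteq\Phi(\mathcal Z)$.*

Recall that $y$ is an *$s$-subgradient* of $\varphi$ at $x$ if $\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle-s$ for all $x'$. The next lemma is the main reason the construction works.

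**Lemma 3.3** (Flattening of ridges). *If $s\ge0$ and $y$ is an $s$-subgradient of $\varphi$ at $\Phi(z)$, then*
$$\|G(z)(y-q(z))\|\le C\,(nw+s/w).$$

The gradient of $\varphi$ may jump by a constant. By the lemma, the gradient of $\varphi\circ\Phi$ stays within $\mathcal O(nw)$ of the smooth field $Gq$. Both statements are proved in Appendix C.1.

The homeomorphism is obtained in three steps.

1. Choose $w$ and pull $\mathcal K$ back to $\Phi^{-1}(\mathcal K)$.
2. Round the pulled-back set to a smooth star-shaped set $\Omega$.
3. Take a radial diffeomorphism $\chi:\mathcal B\to\Omega$ and set $\psi=\Phi\circ\chi$.

## 4 Performance Analysis

Write
$$\mathsf R(n,\delta)=\min\big\{1/\delta,\ (n^2/\delta)^{1/3}\big\}.$$
The second term is the smaller one exactly when $n<1/\delta$.

### 4.1 Upper Bound

**Theorem 1.** *Every $\mathcal K$ with $\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$ has a $C^\infty$ $\delta$-parameterization with*
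$$L_\psi\le C\,\mathsf R(n,\delta),\qquad\kappa_2\le C,\qquad\kappa_1\ge c\,(\delta/n^2)^{2/3}.$$

*Proof Intuition.* The mapping $\Phi$ costs $1/w$. Rounding gradient jumps of size $nw$ to accuracy $\delta$ costs $(nw)^2/\delta$. These balance at $w^3=\delta/n^2$. The proof is in Appendix C.2.

**Remark.** In fixed dimension the ratio of radii plays no role. Put the origin at the center of the John ellipsoid and apply the theorem in John position, where $D=n$. Mapping back linearly gives $L_\psi\le C_n\operatorname{diam}(\mathcal K)\,\delta^{-1/3}$ for every convex body.

### 4.2 Lower Bound

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. For all $n\ge2$ and $\delta\le\delta_0$, there is a compact convex set $\mathcal B\subseteq\mathcal K\subseteq2\mathcal B$ all of whose $\delta$-parameterizations satisfy $L_\psi\ge c\,\mathsf R(n,\delta)$.*

*Proof Intuition.* Along an active facet normal, the tangential derivative of $\psi$ is $\mathcal O(\sqrt{L_\psi\delta})$. Take a random polytope whose neighboring normals are at angle about $\beta$. On an $e^{-\mathcal O(n)}$ fraction of its boundary, $n-1$ ridges lie at distance about $\beta/n$. They bound the derivative in all directions at once. Since $\psi$ must still cover this part of the boundary, a volume comparison gives $L_\psi\delta\gtrsim\beta^2$ whenever $\beta^3\le n\delta$. The proof is in Appendix D.

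**Remark.** The theorem assumes nothing about $\kappa_1$ or $\kappa_2$, and it allows a singular Jacobian. With Proposition 2.2, it shows that radial mappings are worst-case optimal when $n\ge1/\delta$. For $n<1/\delta$ they lose a factor of order $(n\delta)^{-2/3}$.

### 4.3 Convex Image

The image in Theorem 1 need not be convex. The global optimality results of [LLC25] require convexity, so we also parameterize the standard log-sum-exp approximation.

**Theorem 3.** *Let $\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$.*

*(i) Suppose $\mathcal K=\{x:\langle p_i,x\rangle\le1,\ i=1,\dots,m\}$ and $n\delta\log^2m\le1$. Put $\tau=\delta/\log m$. There is a $C^\infty$ $\delta$-parameterization with convex image*
$$\mathcal K_\tau=\Big\{x:\ \tau\log\textstyle\sum_ie^{\langle p_i,x\rangle/\tau}\le1\Big\}$$
*that satisfies $0<\kappa_1\le\kappa_2\le C$ and $L_\psi\le C(n^2\log m/\delta)^{1/3}$.*

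*(ii) If $n^3\delta\log^2(1/\delta)\le c$, every such $\mathcal K$ has a $C^\infty$ $\delta$-parameterization with convex image, $0<\kappa_1\le\kappa_2\le C$ and $L_\psi\le Cn(\log(1/\delta)/\delta)^{1/3}$.*

*Proof Intuition.* The Hessian of log-sum-exp is $1/\tau$ times a covariance of nearly active normals. Lemma 3.3 reduces this covariance to $\mathcal O(n^2w^2)$. The proof is in Appendix C.3.

Theorem 2 applies to convex images too, so the exponent $1/3$ is optimal in (ii).

### 4.4 Step-Size of Hom-PGD

Fix positive $L_f,L_{f,0}$ and $D\ge2$. By Theorems 1 and 2, the largest step-size $2/L_h$ that a $\delta$-parameterization can provide through (1) is, in the worst case over $\mathcal K$,
$$\Theta\big(\max\{\delta,\ (\delta/n^2)^{1/3}\}\big).$$

A step of size $\alpha\le2/L_h$ moves $\psi(z_k)$ by at most $\alpha\kappa_2^2L_{f,0}\le2\kappa_2^2/L_\psi$. On the sets of Theorem 2, moving a unit distance therefore takes $\Omega(\mathsf R(n,\delta)/\kappa_2^2)$ iterations, even for a strongly convex objective. In particular, when $\delta$ is tied to the target accuracy $\epsilon$, no choice of homeomorphisms with bounded $\kappa_2$ makes the $\mathcal O(\log(1/\epsilon))$ bound of [LLC25, Theorem 2] uniform over convex sets.

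## 5 Conclusion and Limitations

The optimal smoothness of a ball parameterization is $\Theta(\min\{1/\delta,(n^2/\delta)^{1/3}\})$, with a transition at $n=1/\delta$. Three limitations remain.

(i) We optimize $L_\psi$ and do not claim faster convergence in objective value. That also depends on $\kappa_1$, which Proposition 2.2 forces to be small.

(ii) Evaluating $\Phi$ requires the mean of a strongly log-concave distribution, which is much more expensive than one gauge evaluation.

(iii) For convex images and small $\delta$, our bounds differ by a factor $(n\log(1/\delta))^{1/3}$.

# A Related Work

**Smoothing of functions and sets.** The trade-off between accuracy $\delta$ and smoothness $1/\delta$ is classical [Nes05, BT12]. Liu and Grimmer [LG23] relate smooth sets to smooth squared gauges. Samakhoana and Grimmer [SG25] find the optimal smoothings of convex cones. These works keep the coordinates fixed. Proposition 2.2(ii) is a variant of Federer's estimate for the reach of a diffeomorphic image [Fed59].

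**Slowing down at singularities.** Removing corners by a change of variable is an old idea. Laczkovich and Preiss [LP85] study it for real functions, and Duda and Zajíček [DZ11] for curves. In higher dimension, smooth parameterizations exist for semialgebraic and definable sets [Yom87, Paw24], but these results depend on the description of the set and are not uniform over convex bodies. In optimization, the Hadamard parameterization of the simplex [LMY23] and other smooth lifts [LKB22] use degenerate Jacobians for particular sets.

**Tools.** Parts 1 and 2 of Proposition 3.2 are standard estimates for posterior means; compare [DL21]. Controlling derivatives of a mean mapping through log-concave moments follows Bubeck and Eldan [BE15]. Lemma B.2 adapts Lasry–Lions regularization [LL86] and the convex-envelope formula of [ALM18]. Lemma B.3(ii) is an instance of Glaeser's inequality [Gla63].

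# B Preliminaries for the Proofs

We have $\|x\|/D\le\gamma(x)\le\|x\|$, and $\gamma$ is 1-Lipschitz. Hence every $y\in\partial\varphi(x)$ satisfies
$$\|y\|\le\gamma(x)\le\|x\|,\qquad\langle y,x\rangle=2\varphi(x).\tag{2}$$
The polar set $\mathcal K^\circ=\{y:\langle y,x\rangle\le1\ \forall x\in\mathcal K\}$ lies in $\mathcal B$.

## B.1 Three Lemmas

**Lemma B.1** (Radial mapping onto a sublevel set). *Let $U$ be $C^\infty$ near $\mathcal Z$, let $t\in\mathbb R$ and let $M\ge1$. Suppose $U<t$ on $\frac14\mathcal B$ and $U>t$ on $\partial\mathcal Z$. Suppose also that, at every $z\in\mathcal Z$ with $U(z)=t$,*
$$\langle\nabla U(z),z\rangle\ge c,\qquad\|\nabla U(z)\|\le C,\qquad\|\nabla^2U(z)\|\le M.$$
*Then there is a radial $C^\infty$ diffeomorphism $\chi$ from $\mathcal B$ onto $\{z\in\mathcal Z:U(z)\le t\}$ such that $\chi$ and $\chi^{-1}$ are $C$-Lipschitz and $L_\chi\le CM$.*

*Proof.* Along a ray in $\mathcal Z$, every crossing of the level $t$ is upward, so there is exactly one. For $z\ne0$, write this crossing as $s(z)z$. By the implicit function theorem, $s$ is smooth and
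$$\nabla s=-\frac{s^2\,\nabla U(sz)}{\langle\nabla U(sz),sz\rangle}.$$
On $\frac14\le\|z\|\le1$ we have $s\le12D$. There the formula gives $\|\nabla s\|\le C$, and differentiating it gives $\|\nabla^2s\|\le CM$. The same bounds hold for $\rho(z)=\|z\|s(z)$, which is constant on rays and lies in $(\frac14,3D)$.

Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,\infty)$. On $\mathbb R^n$, define
$$\chi(z)=b(z)z,\qquad b(z)=\tfrac14+\zeta(\|z\|)\big(\rho(z)-\tfrac14\big).$$
This is an increasing bijection of each ray, and it sends $\mathcal B$ onto the required set. The bounds on $\rho$ give $\|\mathrm J_\chi\|\le C$, and $L_\chi\le CM$ on $\mathcal B$. Finally, $b\ge\frac14$, $\langle\nabla b,z\rangle\ge0$ and $\|z\|\|\nabla b\|\le C$ everywhere. Hence
$$\mathrm J_\chi^{-1}=\frac1b\Big(I-\frac{z\nabla b^\top}{b+\langle\nabla b,z\rangle}\Big)$$
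has norm at most $C$ on $\mathbb R^n$. $\square$

**Lemma B.2** (Rounding small gradient jumps). *Let $\eta,M>0$. Suppose $a:\mathcal Z\to\mathbb R^n$ is $M$-Lipschitz and $u:\mathcal Z\to\mathbb R$ satisfies*
$$|u(z')-u(z)-\langle a(z),z'-z\rangle|\le\eta\|z'-z\|+\tfrac M2\|z'-z\|^2 .$$
*Then there is $U\in C^\infty(\mathbb R^n)$ with $\|\nabla^2U\|\le8M$ such that, on $\mathcal Z$,*
$$|U-u|\le\frac{\eta^2}{2M},\qquad\|\nabla U-a\|\le5\eta .$$

*Proof.* Let $e=\eta^2/(4M)$. For $z\in\mathcal Z$, define
$$P_z^\pm(x)=u(z)+\langle a(z),x-z\rangle\pm\big(4M\|x-z\|^2+e\big).$$
Fix $z_0,z_1\in\mathcal Z$ and $x\in\mathbb R^n$. Put $r=\|z_1-z_0\|$ and $A=\|x-z_0\|^2+\|x-z_1\|^2$. Since $r^2\le2A$ and $\eta r\le2e+Mr^2/2$,
$$P^+_{z_1}(x)-P^-_{z_0}(x)\ge-\eta r-\tfrac M2r^2-Mr\|x-z_1\|+4MA+2e\ge(2-\sqrt2)MA\ge0 .$$

Let $W=\inf_{z\in\mathcal Z}P_z^++4M\|\cdot\|^2$. Each function $P_z^-+4M\|\cdot\|^2$ is affine and lies below $W$, so it also lies below the convex envelope $W^{**}$. The function $W$ is an infimum of quadratics with Hessian $16MI$. Its conjugate is therefore proper and $1/(16M)$-strongly convex, and $W^{**}$ has a $16M$-Lipschitz gradient.

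Thus $U_0=W^{**}-4M\|\cdot\|^2$ has an $8M$-Lipschitz gradient, and $P_z^-\le U_0\le P_z^+$ for all $z\in\mathcal Z$. This gives $|U_0-u|\le e$ on $\mathcal Z$. For $z\in\mathcal Z$ and every $v\in\mathbb R^n$,
$$u(z)-e+\langle\nabla U_0(z),v\rangle-4M\|v\|^2\le U_0(z+v)\le P_z^+(z+v).$$
Hence $\langle\nabla U_0(z)-a(z),v\rangle\le8M\|v\|^2+2e$. Optimizing over $v$ gives $\|\nabla U_0(z)-a(z)\|\le4\eta$. Take $U$ to be a sufficiently fine mollification of $U_0$. $\square$

**Lemma B.3** (Behavior on the sphere). *Let $\psi$ be a $\delta$-parameterization with $L_\psi<\infty$, and put $\Lambda=2D+3L_\psi$.*

*(i) Every ray from the origin meets $\psi(\mathcal S)$, and $1-\delta\le\gamma\circ\psi\le1$ on $\mathcal S$. Along each unit-speed great circle, the derivative of $\psi$ is $\Lambda$-Lipschitz.*

*(ii) If $y\in\mathcal K^\circ$, $z\in\mathcal S$ and $\langle y,\psi(z)\rangle\ge1-\delta$, then $|\langle y,\mathrm J_\psi(z)v\rangle|\le\sqrt{2\Lambda\delta}$ for all unit vectors $v\perp z$.*

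*Proof.* By invariance of domain, $\psi(\mathcal S)=\partial\psi(\mathcal B)$. This gives the first sentence of (i). Taylor's formula at $0$ gives $\|\mathrm J_\psi(0)\|\le2D+L_\psi/2$, so $\|\mathrm J_\psi\|\le2D+3L_\psi/2$. Along a great circle, the derivative has Lipschitz constant at most $L_\psi+\sup\|\mathrm J_\psi\|\le\Lambda$.

For (ii), let $\ell(t)=1-\langle y,\psi(z\cos t+v\sin t)\rangle$. For all real $t$, we have $0\le\ell(t)\le\delta+\ell'(0)t+\Lambda t^2/2$. Hence $\ell'(0)^2\le2\Lambda\delta$. $\square$

## B.2 Proof of Proposition 2.2

(i) The Moreau envelope $\varphi_\delta(x)=\min_{x'}\{\varphi(x')+\|x-x'\|^2/(2\delta)\}$ is convex and 2-homogeneous, with a $(1/\delta)$-Lipschitz gradient. By (2), $(1-\delta)\varphi\le\varphi_\delta\le\varphi$ and $\|\nabla\varphi_\delta(x)\|\le\|x\|$.

Choose $t$ strictly between $(1-\delta)^2/2$ and $(1-\delta)/2$, and let $U$ be a sufficiently fine mollification of $\varphi_\delta$. The set $\{U\le t\}$ is convex and lies between $(1-\delta)\mathcal K$ and $\mathcal K$. Since $\langle\nabla\varphi_\delta(z),z\rangle=2\varphi_\delta(z)$ and $t>1/8$, Lemma B.1 applies with $M=1/\delta$.

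(ii) Let $x\in\partial\mathcal K$ and let $y_1\ne y_2$ in $\mathcal K^\circ$ satisfy $\langle y_i,x\rangle=1$. These two vectors are linearly independent. Choose $z\in\mathcal S$ with $\psi(z)$ on the ray through $x$. By counting dimensions, some unit vector $v\perp z$ has $\mathrm J_\psi(z)v\in\operatorname{span}(y_1,y_2)$. Lemma B.3 bounds the inner products of this vector with $y_1$ and $y_2$ by $\sqrt{2\Lambda\delta}$, which proves the claim. $\square$

# C Upper Bounds

## C.1 Proof of Proposition 3.2 and Lemma 3.3

Fix $z$, and write $X=X_z$, $V=V_z$ and $Y=X-\Phi(z)$. We use three standard facts.

- **Brascamp–Lieb inequality** [BL76]. Since $V$ is $w^{-2}$-strongly convex, $\operatorname{Var}F(X)\le w^2\,\mathbb E\|\nabla F(X)\|^2$ for every polynomial $F$.
- **Moment comparison** [BGVV14, Sec. 2.4]. For a log-concave random vector $Y$ and any $v$, we have $(\mathbb E\langle v,Y\rangle^2)^{1/2}\le C_0\,\mathbb E|\langle v,Y\rangle|$ with an absolute constant $C_0$.
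- **Integration by parts.** If $F$ is a locally Lipschitz vector field, and $F$ and its derivative have polynomial growth, then
$$\mathbb E\langle\nabla V(X),F(X)\rangle=\mathbb E\operatorname{div}F(X).\tag{3}$$

Let $\bar x$ minimize $V$, and put $V_0=V-V(\bar x)$. Both $V_0(x)$ and $\|x-\bar x\|^2/w^2$ are at most $\langle\nabla V(x),x-\bar x\rangle$. Applying (3) to $x-\bar x$ and then to $V_0(x)(x-\bar x)$ gives
$$\mathbb EV_0(X)\le n,\qquad\mathbb E\|X-\bar x\|^2\le nw^2,\qquad\mathbb EV_0(X)^2\le n^2+n.\tag{4}$$

*Part 1.* Differentiating under the integral gives $G=w^{-2}\,\mathbb EYY^\top\succ0$, and the second derivative of $\Phi$ is $w^{-4}\,\mathbb EY^{\otimes3}$. For unit vectors $v_1,v_2,v_3$, the Brascamp–Lieb inequality gives $\mathbb E\langle Y,v_i\rangle^2\le w^2$, so $G\preceq I$. A second application gives $\operatorname{Var}(\langle Y,v_1\rangle\langle Y,v_2\rangle)\le4w^4$. By Cauchy–Schwarz,
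$$|\mathbb E\langle Y,v_1\rangle\langle Y,v_2\rangle\langle Y,v_3\rangle|\le2w^3.$$

*Part 2.* We have $z-\bar x\in\partial\varphi(\bar x)$. By (2), $\|z-\bar x\|\le\|\bar x\|$ and $\langle z-\bar x,\bar x\rangle\ge0$. Hence $\|z\|/2\le\|\bar x\|\le\|z\|$. By (4), $\|\Phi(z)-\bar x\|\le\sqrt n\,w$.

*Part 3.* Homogeneity of $\varphi$ gives
$$\langle\nabla V(x),x\rangle=2V(x)+\big(\langle z,x\rangle-\|z\|^2\big)/w^2.$$
For a unit vector $v$, apply (3) to $F(x)=\langle x-\Phi(z),v\rangle x$. Since $\mathbb EY=0$, the result is
$$2\,\mathbb E\big[V_0(X)\langle Y,v\rangle\big]+\langle Gz,v\rangle=\langle\Phi(z),v\rangle .$$
By (4), the first term is at most $2w\sqrt{n^2+n}\le3nw$ in absolute value.

*Part 4.* By (2), $\|\nabla V(x)\|\le(2\|x\|+\|z\|)/w^2$. For $z\in\mathcal Z$, (4) then gives $\mathbb E\|\nabla V(X)\|^2\le C/w^4$. For a unit vector $v$, (3) gives $\mathbb E[\langle\nabla V(X),v\rangle\langle Y,v\rangle]=1$. By Cauchy–Schwarz, $\mathbb E\langle Y,v\rangle^2\ge cw^4$, that is, $G\succeq cw^2I$.

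Since $G\succ0$ everywhere, $\Phi$ is injective and open. Part 2 gives
$$\gamma\circ\Phi\le0.3\ \text{ on }\tfrac14\mathcal B,\qquad\gamma\circ\Phi\ge1.45\ \text{ on }\partial\mathcal Z.\tag{5}$$
Thus $\mathcal K\cap\Phi(\mathcal Z)=\mathcal K\cap\Phi(\operatorname{int}\mathcal Z)$ is nonempty, open and closed in $\mathcal K$. It therefore equals $\mathcal K$. $\square$

*Proof of Lemma 3.3.* Add the $s$-subgradient inequality for $\varphi$ to the gradient inequality for $\frac12\|\cdot-z\|^2$, both taken at $\Phi(z)$. This gives
$$\xi:=\langle y-q(z),Y\rangle\le w^2\big(V(X)-V(\Phi(z))\big)+s\le w^2V_0(X)+s .$$
Since $\mathbb E\xi=0$, (4) gives $\mathbb E|\xi|=2\,\mathbb E\xi_+\le2(nw^2+s)$. By moment comparison, $(\mathbb E\xi^2)^{1/2}\le C(nw^2+s)$. For every unit vector $v$,
$$\langle G(y-q),v\rangle=w^{-2}\,\mathbb E[\xi\langle Y,v\rangle]\le w^{-1}(\mathbb E\xi^2)^{1/2}\le C(nw+s/w).\qquad\square$$

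## C.2 Proof of Theorem 1

If $n\delta\ge1$, use Proposition 2.2(i). Otherwise set $w=\varepsilon(\delta/n^2)^{1/3}$, where $\varepsilon\le1/20$ is a small constant depending only on $D$. Then $nw\le\varepsilon$. The constants in Steps 1 and 2 do not depend on $\varepsilon$.

**Step 1: rounding.** Let $u=\varphi\circ\Phi$ and $a=Gq$. On $\mathcal Z$, the field $q$ is bounded by $C$ and is 1-Lipschitz. Hence $a$ is $M$-Lipschitz with $M=C/w$.

Since $\Phi$ is a diffeomorphism onto its image, $\varphi$ is differentiable at $\Phi(z)$ for almost every $z$. At such points, $\nabla u=G\,\nabla\varphi(\Phi(z))$. Lemma 3.3 with $s=0$ gives
$$\|\nabla u-a\|\le\eta:=Cnw.$$
Integrating along segments verifies the hypothesis of Lemma B.2 for almost all pairs of points, and then for all pairs by continuity. We obtain $U\in C^\infty$ such that, on $\mathcal Z$,
$$\|\nabla^2U\|\le C/w,\qquad\|\nabla U-a\|\le5\eta,\qquad|U-u|\le Cn^2w^3=C\varepsilon^3\delta\le\delta/8,$$
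provided $\varepsilon$ is small.

**Step 2: the radial mapping.** Put $t=(1-\delta)/2$. By (5), $U<t$ on $\frac14\mathcal B$ and $U>t$ on $\partial\mathcal Z$. Also $\|\nabla U\|\le C$ on $\mathcal Z$.

Suppose $z\in\mathcal Z$ and $U(z)=t$, so that $u(z)\ge1/8$. Take $y\in\partial\varphi(\Phi(z))$. By Lemma 3.3, $\|\nabla U(z)-Gy\|\le6\eta$. Proposition 3.2(3) and (2) now give
$$\langle\nabla U(z),z\rangle\ge\langle y,Gz\rangle-Cnw\ge2u(z)-Cnw\ge\tfrac18$$
for small $\varepsilon$. Lemma B.1 yields $\chi:\mathcal B\to\Omega=\{z\in\mathcal Z:U(z)\le t\}$ with $L_\chi\le C/w$.

**Step 3: composition.** Let $\psi=\Phi\circ\chi$. On $\Omega$ we have $u\le t+\delta/8\le1/2$, so $\psi(\mathcal B)\subseteq\mathcal K$.

Conversely, each $x\in(1-\delta)\mathcal K$ equals $\Phi(z)$ for some $z\in\mathcal Z$. This point satisfies $U(z)\le(1-\delta)^2/2+\delta/8\le t$, so $x\in\psi(\mathcal B)$.

Finally, $cw^2I\preceq G\preceq I$ on the convex set $\mathcal Z$. Hence $\kappa_1\ge cw^2$ and $\kappa_2\le C$, and the chain rule gives
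$$L_\psi\le\frac2w\sup\|\mathrm J_\chi\|^2+L_\chi\le\frac Cw\le C\,(n^2/\delta)^{1/3}.\qquad\square$$

## C.3 Proof of Theorem 3

(i) Here $\|p_i\|\le1$ and $m\ge3$, so $\tau\le\delta$. The function $\gamma_\tau(x)=\tau\log\sum_ie^{\langle p_i,x\rangle/\tau}$ is convex, and $\gamma\le\gamma_\tau\le\gamma+\delta$. Hence $(1-\delta)\mathcal K\subseteq\mathcal K_\tau\subseteq\mathcal K$.

Set $w=\frac1{20}(\tau/n^2)^{1/3}$. The hypothesis $n\delta\log^2m\le1$ gives $nw\le1/20$ and $\delta\le400nw^2$. We apply Lemma B.1 to $U=\gamma_\tau\circ\Phi$ with $t=1$. The conditions on $\frac14\mathcal B$ and $\partial\mathcal Z$ follow from (5).

Suppose $z\in\mathcal Z$ and $U(z)=1$. Put $x=\Phi(z)$ and $r=\gamma(x)\in[\frac12,1]$. Let $\pi_i$ be the probabilities proportional to $e^{\langle p_i,x\rangle/\tau}$, and let $\bar p=\sum_i\pi_ip_i$. Then $\nabla U=G\bar p$ has norm at most $1$. The entropy of $\pi$ is at most $\log m$, so $\langle\bar p,x\rangle\ge\gamma_\tau(x)-\delta\ge\frac12$. Therefore
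$$\langle\nabla U(z),z\rangle=\langle\bar p,Gz\rangle\ge\tfrac12-3nw\ge\tfrac14.$$

It remains to bound the Hessian. Let $s_i=r-\langle p_i,x\rangle\ge0$. Since $\pi_i\le e^{-s_i/\tau}$, the indices with $s_i>\delta+v$ have total probability at most $e^{-v/\tau}$ for every $v\ge0$. Thus $\sum_i\pi_is_i^2\le6\delta^2$.

For every $x'$,
$$\varphi(x')\ge r\gamma(x')-r^2/2\ge\varphi(x)+\langle rp_i,x'-x\rangle-rs_i .$$
So $rp_i$ is an $rs_i$-subgradient at $x$, and Lemma 3.3 gives $\|G(p_i-q/r)\|\le C(nw+s_i/w)$. Since $\nabla^2\gamma_\tau=\tau^{-1}\operatorname{Cov}_\pi(p)$,
$$\|\nabla^2U(z)\|\le\frac1\tau\sum_i\pi_i\|G(p_i-q/r)\|^2+\frac2w\le\frac C\tau\Big(n^2w^2+\frac{\delta^2}{w^2}\Big)+\frac2w\le\frac Cw.$$
As in Step 3 above, $\psi=\Phi\circ\chi$ maps $\mathcal B$ onto $\mathcal K_\tau$, with $cw^2\le\kappa_1\le\kappa_2\le C$ and $L_\psi\le C/w$.

(ii) Take a $\delta/(4D)$-net $p_1,\dots,p_m$ of $\mathcal K^\circ$ with $m\le(12D/\delta)^n$. Then $(1-\delta/4)\gamma\le\max_i\langle p_i,\cdot\rangle\le\gamma$. Apply (i) with accuracy $\delta/2$ to the polytope defined by the $p_i$, which lies between $\mathcal B$ and $2D\mathcal B$. Multiplying the resulting mapping by $1-\delta/4$ gives a $\delta$-parameterization of $\mathcal K$. The bound follows from $\log m\le Cn\log(1/\delta)$. $\square$

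# D Lower Bound: Proof of Theorem 2

In this section all constants are absolute. Let $d=n-1$, let $\sigma$ be the uniform probability measure on $\mathcal S$, and set
$$\beta=\tfrac18\min\{1,(n\delta)^{1/3}\},\qquad t_j=\beta(1+j/n)\quad(j=-1,0,1,2).$$
Then $\beta^3\le n\delta$ and $\beta/2\le t_j\le2\beta$.

## D.1 The Random Set

Let $\Pi\subset\mathcal S$ be finite. Call a direction $\theta\in\mathcal S$ *good* if both conditions below hold.

- Exactly $n$ points $p_0,\dots,p_d$ of $\Pi$ lie within angle $t_2$ of $\theta$. Their angles $\alpha_i$ to $\theta$ satisfy $\alpha_0\in(t_{-1},t_0]$ and $\alpha_1,\dots,\alpha_d\in(t_1,t_2]$.
- The vectors $e_i=p_i/\cos\alpha_i-p_0/\cos\alpha_0$, which lie in $\theta^\perp$, satisfy $|\det(e_1,\dots,e_d)|\ge(\beta/4)^d$.

**Lemma D.1.** *For some finite set $\Pi$, the good directions have $\sigma$-measure at least $e^{-Cn}$.*

*Proof.* Let $\Pi$ be a uniform Poisson process with mean $n$ on each cap of radius $t_2$. By Fubini's theorem, it suffices to show that a fixed $\theta$ is good with probability at least $e^{-Cn}$.

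The angle to $\theta$ has density proportional to $k(t)=\sin^{n-2}t$. On $[t_{-1},t_2]$ we have $0\le(\log k)'\le2n/\beta$, so $k\ge e^{-6}k(t_2)$ there. Also,
$$\int_0^{t_2}k\le\frac{\sin^{n-1}t_2}{(n-1)\cos t_2}\le\frac{C\beta}{n}\,k(t_2).$$
The rings $(t_{-1},t_0]$ and $(t_1,t_2]$ therefore have means $\lambda,\lambda'\ge cn$. The first condition holds with probability $e^{-n}\lambda(\lambda')^d/d!\ge e^{-Cn}$.

Condition on this event, label the outer points at random, and condition on the angles. Then $p_i=\theta\cos\alpha_i+\omega_i\sin\alpha_i$, where the $\omega_i$ are independent and uniform on the unit sphere of $\theta^\perp$. Thus $e_i=\omega_i\tan\alpha_i-\omega_0\tan\alpha_0$.

Given $\omega_0,\dots,\omega_{i-1}$, let $Q$ project orthogonally onto a subspace of $\theta^\perp$ that has dimension $j=d-i+1$ and is orthogonal to $e_1,\dots,e_{i-1}$. The variable $\|Q\omega_i\|^2$ has mean $j/d$ and second moment $j(j+2)/(d(d+2))\le3(j/d)^2$. By the Paley–Zygmund inequality, it is at least $j/(4d)$ with probability at least $3/16$.

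By the symmetry $\omega_i\mapsto-\omega_i$, with probability at least $3/32$ we also have $\langle Q\omega_i,\omega_0\rangle\le0$. In that case $\|Qe_i\|\ge\beta\sqrt{j/(4d)}$. With probability at least $(3/32)^d$ this happens for every $i$, and then
$$|\det(e_1,\dots,e_d)|\ge(\beta/2)^d\sqrt{d!/d^d}\ge(\beta/4)^d.\qquad\square$$

Fix such a set $\Pi$. Put $\mathcal P=\Pi\cup\frac12\mathcal S$ and
$$\mathcal K=\{x:\langle p,x\rangle\le1\ \text{for all }p\in\mathcal P\}.$$
Then $\mathcal B\subseteq\mathcal K\subseteq2\mathcal B$ and $\gamma=\max_{p\in\mathcal P}\langle p,\cdot\rangle$.

Let $\psi$ be a $\delta$-parameterization with $L_\psi<\infty$. Set $\Lambda=4+3L_\psi$ and $g=\sqrt{2\Lambda\delta}$. By Lemma B.3, we have $\frac12\le\|\psi\|\le2$ on $\mathcal S$, and $\Theta=\psi/\|\psi\|$ is a $C^1$ mapping of $\mathcal S$ onto $\mathcal S$.

## D.2 The Derivative at a Good Direction

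**Lemma D.2.** *If $z\in\mathcal S$ and $\theta=\Theta(z)$ is good, then $|\langle p_i,\mathrm J_\psi(z)v\rangle|\le Cg$ for $i=0,\dots,d$ and all unit vectors $v\perp z$.*

*Proof.* For $p\in\mathcal P\setminus\{p_0\}$, define the function $\Delta_p=\langle p_0-p,\psi\rangle$ on $\mathcal S$, and let $b_p=\max\{\beta,\|p-p_0\|\}$. Along great circles, $\Delta_p$ has a $\Lambda b_p$-Lipschitz derivative.

**Step 1: the gaps at $z$.** Suppose $p\in\Pi\setminus\{p_0\}$ makes an angle $\alpha$ with $\theta$. Then $\alpha>t_1$ and $b_p\le2\alpha$. Moreover,
$$\langle p_0-p,\theta\rangle\ge\cos\beta-\cos\alpha\ge c\,\alpha(\alpha-\beta)\ge c\,\alpha\beta/n.$$
If $\|p\|=\frac12$, then $\langle p_0-p,\theta\rangle\ge\cos\beta-\frac12\ge0.4$. In both cases,
$$\Delta_p(z)\ge c_1\,b_p\,\beta/n\tag{6}$$
for an absolute constant $c_1>0$. In particular, $\langle p_0,\psi(z)\rangle=\gamma(\psi(z))\ge1-\delta$. Lemma B.3(ii) now gives the claim for $i=0$.

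For $1\le i\le d$, we have the opposite bounds
$$b_{p_i}\le3\beta,\qquad\Delta_{p_i}(z)\le2(\cos t_{-1}-\cos t_2)\le12\beta^2/n.\tag{7}$$

**Step 2: no gap closes near $z$.** Let $z'\in\mathcal S$ be a point nearest to $z$ at which $\min_{p\ne p_0}\Delta_p\le0$, and let $T$ be its geodesic distance from $z$. Such a point exists because $\Theta$ takes the value $-p_0$.

By continuity, the minimum at $z'$ equals zero. By compactness, it is attained at some $p$. Then
$$\langle p_0,\psi(z')\rangle=\langle p,\psi(z')\rangle=\gamma(\psi(z'))\ge1-\delta.$$
Lemma B.3(ii) bounds the tangential gradient of $\Delta_p$ at $z'$ by $2g$. Expanding from $z'$ to $z$ gives $\Delta_p(z)\le2gT+\Lambda b_pT^2/2$. With (6) and $b_p\ge\beta$, this yields
$$c_1\beta/n\le2gT/\beta+\Lambda T^2/2.$$

Put $T_0=c_2\beta^2/(ng)$. Since $g^2=2\Lambda\delta$ and $\beta^3\le n\delta$, the right side at $T=T_0$ is at most $(2c_2+c_2^2/4)\beta/n$. For a small absolute constant $c_2$, it follows that $T\ge T_0$.

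**Step 3: the small gaps have small derivatives.** By Step 2, each $\Delta_{p_i}$ with $1\le i\le d$ is nonnegative within distance $T_0$ of $z$. Expand it over a length $T_0$ along the great circles with initial directions $\pm v$. By (7),
$$|\langle p_0-p_i,\mathrm J_\psi(z)v\rangle|\le\frac{12\beta^2}{nT_0}+\frac32\beta\Lambda T_0\le\frac{12g}{c_2}+\frac{3c_2\Lambda\delta}{2g}\le Cg.$$
Together with the case $i=0$, this proves the lemma. $\square$

## D.3 Volume Comparison

Suppose $\theta=\Theta(z)$ is good. Since $e_i\perp\theta$, Lemma D.2 gives
$$|\langle e_i,\mathrm J_\Theta(z)v\rangle|=\frac{|\langle e_i,\mathrm J_\psi(z)v\rangle|}{\|\psi(z)\|}\le Cg$$
for all unit vectors $v\perp z$. Here $\mathrm J_\Theta(z)$ denotes the differential from $z^\perp$ to $\theta^\perp$. Hadamard's inequality, applied to the vectors $\mathrm J_\Theta(z)^\top e_i$, gives
$$|\det(e_1,\dots,e_d)|\cdot|\det\mathrm J_\Theta(z)|\le(Cg)^d.$$
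Hence $|\det\mathrm J_\Theta(z)|\le(Cg/\beta)^d$.

Let $\mathcal G$ be the set of good directions. Since $\Theta$ is onto, Lemma D.1 and the area formula give
$$e^{-Cn}\le\sigma(\mathcal G)\le\int_{\Theta^{-1}(\mathcal G)}|\det\mathrm J_\Theta|\,d\sigma\le(Cg/\beta)^d.$$
Taking $d$-th roots and using $n\le2d$, we obtain $g\ge c\beta$. Therefore
$$4+3L_\psi=\frac{g^2}{2\delta}\ge\frac{c\beta^2}{\delta}\ge c\,\mathsf R(n,\delta).$$
Since $\mathsf R(n,\delta)\ge\delta^{-1/3}$, the additive term $4$ is absorbed once $\delta$ is below an absolute constant $\delta_0$. $\square$
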